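# The Price of Omitting the Line-Search in Self-Adaptive Subgradient Extragradient and Projection Contraction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A widely used stepsize rule for variational inequalities accepts every step and corrects the stepsize afterwards. We determine what the steps taken with too large a stepsize can cost. Let the operator be pseudomonotone and $L$-Lipschitz continuous, let $\tau_0$ be the initial stepsize and $\mu\in(0,1)$ the parameter of the rule, and put $\lambda=\log(\tau_0L)$, $c=\log(1/\mu)$. For the projection contraction, subgradient extragradient and Tseng methods, the distance to the solution set grows in the worst case by the factor $\exp((1+o(1))\lambda^2/(2c))$ as $\lambda\to\infty$. For the first method, the worst-case iteration count from unit distance is $\epsilon^{-2}\exp(\lambda^2/c+O(\lambda))$. Next, let the Lipschitz constant on balls of radius $R$ be $O(\exp(a\sqrt{\log R}))$. Under sequential weak continuity, the three methods converge weakly on all such solvable problems if and only if $a<\sqrt{8c}$. Thong and Vuong's combination of the first two methods obeys the same laws in the unconstrained case. On every other feasible set, its first iterate admits no bound once $\tau_0L>1$, and it can diverge under arbitrarily slow growth of the Lipschitz constant. Truncating its step length at zero removes these effects.

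**Key words:** Projection and contraction method; subgradient extragradient method; adaptive stepsize; iteration complexity; pseudomonotone mapping.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $A:H\to H$ is continuous. The variational inequality (VI) asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

Its solution set $\Omega$ is supposed to be nonempty.

Three classical methods for (1) use one projection onto $C$ per iteration: the projection and contraction method of He [5] and Sun [11], Tseng's method [13], and the subgradient extragradient method of Censor et al. [2]. When the Lipschitz constant is unknown, they are often run with the following rule, found in Yang et al. [16] and Boţ et al. [1]:

$$v_n=P_C(u_n-\tau_nAu_n),\qquad \rho_n=\frac{\tau_n\|Au_n-Av_n\|}{\|u_n-v_n\|},\qquad \tau_{n+1}=\tau_n\min\Big\{1,\frac{\mu}{\rho_n}\Big\}.\tag{2}$$

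Here $\mu/0=\infty$. Dong et al. [4] merged the subgradient extragradient method with the projection contraction step. Thong and Vuong [12] replaced the line-search of [4] by (2). They obtained weak convergence for pseudomonotone, Lipschitz, sequentially weakly continuous operators, and a Q-linear rate under strong pseudomonotonicity.

Their key estimate [12, Lemma 3.2] holds from an unspecified index $n_0$ onwards, as is usual for this rule. We ask what can happen before $n_0$, and whether the combined method is as safe there as the two methods it combines.

Recent work mainly designs other schemes. Malitsky [6] and Ou et al. [8] treat locally Lipschitz monotone operators without line-search, and Chu et al. [3] treat generalized-smooth operators. Shen and Kılınç-Karzan [9] give parameter-free extragradient methods with last-iterate guarantees, using backtracking in the locally Lipschitz case. The closest negative result we know is the exponential dependence on the smoothness constant of stochastic gradient descent with untuned, predetermined stepsizes [15]. We are not aware of such lower bounds for (2).

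Call $\sup_n\operatorname{dist}(u_n,\Omega)/\operatorname{dist}(u_0,\Omega)$ the *overshoot*, and let $\lambda$ and $c$ be as in the abstract. The table summarizes our answer for pseudomonotone operators. Its convergence claims also assume sequential weak continuity.

| Method with rule (2) | Worst overshoot, $L$-Lipschitz $A$ | Lipschitz constants on balls of radius $R$ that guarantee convergence |
|---|---|---|
| The three classical methods, or [12] with $C=H$ | $\exp\big((1+o(1))\frac{\lambda^2}{2c}\big)$ as $\lambda\to\infty$ | $O(e^{a\sqrt{\log R}})$ if and only if $a<\sqrt{8c}$ |
| [12], any $C\ne H$ | $1$ if $\tau_0L\le1$, otherwise $\infty$ | only bounded ones |
| [12] with truncated step length | $1$ | any finite ones |

The second row shows that global Lipschitz continuity cannot be relaxed for bounded $C$ in the way asserted in [12, Remark 3.2(2)]. The theorems of [12] are not affected.

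Section 2 collects the basic estimates. Section 3 treats Lipschitz operators, and Section 4 establishes the growth threshold. Section 5 deals with the combined method under constraints and with its repair. Two examples, including a fractional program with infinite expected iteration count, follow in Section 6. Section 7 concludes.

## 2 Preliminaries

**Definition 2.1.** *The operator $A$ is*

1. *pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$;*
2. *sequentially weakly continuous on $C$ if $x_n\in C$ and $x_n\rightharpoonup x$ imply $Ax_n\rightharpoonup Ax$;*
3. *of growth $a\ge0$ if, for some $M$ and all $R\ge1$, it is $M\exp(a\sqrt{\log R})$-Lipschitz on $\{\|x\|\le R\}$.*

Fix $\mu\in(0,1)$ and $\gamma\in(0,2)$, and set $c=\log(1/\mu)$ and $\sigma=\gamma(2-\gamma)\le1$. With $v_n,\rho_n,\tau_n$ as in (2), let

$$r_n=u_n-v_n,\qquad w_n=u_n-\tau_nAu_n-v_n,\qquad d_n=r_n-\tau_n(Au_n-Av_n)=w_n+\tau_nAv_n,$$

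$$T_n=\{x\in H:\langle w_n,x-v_n\rangle\le0\},\qquad \eta_n=\frac{\langle r_n,d_n\rangle}{\|d_n\|^2}\quad(\eta_n=0\text{ if }d_n=0).$$

The four methods are

$$\begin{aligned}
&\text{(PC)}&&u_{n+1}=u_n-\gamma\eta_nd_n&&\text{(projection and contraction)},\\
&\text{(SE)}&&u_{n+1}=P_{T_n}(u_n-\tau_nAv_n)&&\text{(subgradient extragradient)},\\
&\text{(FBF)}&&u_{n+1}=u_n-d_n&&\text{(Tseng)},\\
&\text{(TV)}&&u_{n+1}=P_{T_n}(u_n-\gamma\tau_n\eta_nAv_n)&&\text{([12, Algorithm 3.1])}.
\end{aligned}$$

A run stops, with $v_n\in\Omega$, if $r_n=0$ or $Av_n=0$. Convergence statements concern runs that do not stop. We denote by $N_\epsilon$ the first $n$ at which the run stops or $\|r_n\|\le\epsilon$, which is the test used in [12].

If $C=H$, then $T_n=H$, $r_n=\tau_nAu_n$ and $d_n=\tau_nAv_n$. In this case (TV) equals (PC), while (SE) and (FBF) both equal the extragradient method.

Replacing $(A,\tau_0)$ by $(\tau_0A,1)$ leaves the iterates unchanged, so we may take $\tau_0=1$ in constructions. If $A$ is $L$-Lipschitz on a set containing all $u_n$ and $v_n$, then

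$$\rho_n\le\tau_nL,\qquad \tau_n\ge\min\{\tau_0,\mu/L\}.\tag{3}$$

Given $x^*\in\Omega$, write $R_n=\|u_n-x^*\|$. Since $x^*=P_C(x^*-\tau_nAx^*)$,

$$\|v_n-x^*\|\le R_n+\tau_n\|Au_n-Ax^*\|.\tag{4}$$

Part (i) of the next lemma is the standard descent estimate [2, 4, 5, 13].

**Lemma 2.1.** *Let $A$ be pseudomonotone and $x^*\in\Omega$.*

*(i) If $\rho_n\le1$, then $\eta_n\ge0$ and all four methods satisfy*

$$R_{n+1}^2\le R_n^2-\sigma(1-\rho_n^2)\|r_n\|^2.\tag{5}$$

*(ii) If $\rho_n>1$, $\|Au_n-Ax^*\|\le LR_n$ and $\tau_nL\ge1$, then (PC), (SE) and (FBF) satisfy*

$$R_{n+1}\le5\rho_n\tau_nL\,R_n.\tag{6}$$

**Proof:** We drop the index $n$. Let $h\ge0$, and let $z$ be either $u-hd$ or $P_T(u-h\tau Av)$. In both cases $u-z=h\tau Av+tw$ for some $t\ge0$. Pseudomonotonicity gives $\langle Av,v-x^*\rangle\ge0$, and the definition of $v$ gives $\langle w,v-x^*\rangle\ge0$. Hence $\langle u-z,v-x^*\rangle\ge0$.

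Moreover $\|z-v\|\le\|r-hd\|$. This is an equality in the first case. In the second case $\|z-v\|=\min_{t\ge0}\|r-h\tau Av-tw\|$, and we may take $t=h$. Consequently

$$\|z-x^*\|^2-R^2=\|z-v\|^2-\|r\|^2-2\langle u-z,v-x^*\rangle\le\|r-hd\|^2-\|r\|^2.\tag{7}$$

The right-hand side equals $(\rho^2-1)\|r\|^2$ for $h=1$, and $-\sigma\eta^2\|d\|^2$ for $h=\gamma\eta$.

(i) If $\rho\le1$, then $2\langle r,d\rangle=\|d\|^2+(1-\rho^2)\|r\|^2\ge2\sqrt{1-\rho^2}\,\|r\|\|d\|$. Thus $\eta\ge0$ and $\eta^2\|d\|^2\ge(1-\rho^2)\|r\|^2$; note that $d=0$ forces $\rho=1$. Now (7) gives (5).

(ii) For (SE) and (FBF) we have $\|u_{n+1}-v\|\le\|r-d\|=\rho\|r\|$. For (PC) we have $\|u_{n+1}-v\|=\|r-\gamma\eta d\|\le\|r\|$, whatever the sign of $\eta$. By (4), $\|v-x^*\|\le2\tau LR$ and $\|r\|\le3\tau LR$. This gives (6). □

**Lemma 2.2.** *Let $A$ be pseudomonotone, Lipschitz on bounded sets and sequentially weakly continuous on $C$. Let $\{u_n\}$ be bounded, with $v_n,\rho_n,\tau_n$ given by (2). Suppose that (5) holds for all $x^*\in\Omega$ whenever $\rho_n\le1$. Then $\{u_n\}$ converges weakly to a point of $\Omega$.*

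**Proof:** We follow Vuong [14]. By (4), $\{v_n\}$ is bounded, so $\tau_n$ has a positive limit by (3). Then $\limsup\rho_n\le\mu$, because $\rho_n\le\mu\tau_n/\tau_{n+1}$. By (5), $\|u_n-x^*\|$ converges for each $x^*\in\Omega$, and $r_n\to0$, $d_n\to0$. By Opial's lemma [7], it suffices to show that every weak cluster point $z$ lies in $\Omega$.

Pass to a subsequence with $v_n\rightharpoonup z\in C$. We may assume $Az\ne0$, so that $\liminf\|Av_n\|>0$. Fix $x\in C$. Since $\tau_n\langle Av_n,x-v_n\rangle\ge\langle d_n,x-v_n\rangle$, there are $\delta_n\to0$ with $\langle Av_n,x-v_n\rangle\ge-\delta_n$. The points $x_n=x+\delta_nAv_n/\|Av_n\|^2$ tend to $x$ and satisfy $\langle Av_n,x_n-v_n\rangle\ge0$. Hence $\langle Ax_n,x_n-v_n\rangle\ge0$, and in the limit $\langle Ax,x-z\rangle\ge0$. Replacing $x$ by $z+t(x-z)$, dividing by $t$ and letting $t\downarrow0$ gives $z\in\Omega$. □

## 3 Worst-Case Analysis

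In this section $\Lambda=\tau_0L\ge1$ and $\lambda=\log\Lambda$. We begin with the upper bounds.

**Theorem 3.1.** *Let $A$ be pseudomonotone and $L$-Lipschitz on $H$, and let $x^*\in\Omega$. Put*

$$K=\exp\Big(\frac{\lambda^2}{2c}+2\lambda+\Big(1+\frac\lambda c\Big)\log5\Big),\qquad J=2+\frac{2\lambda}c.$$

*Then (PC), (SE) and (FBF) satisfy, for every $C$,*

$$\sup_nR_n\le KR_0,\qquad N_\epsilon\le J+\frac{(J+1)K^2R_0^2}{\sigma(1-\mu)\epsilon^2}.$$

**Proof:** Let $n_0<n_1<\dots$ be the indices with $\rho_n>1$. By (2), $\tau_{n_j}\le\tau_0\mu^j/(\rho_{n_0}\cdots\rho_{n_{j-1}})$. Together with (3), this yields

$$1<\rho_{n_0}\cdots\rho_{n_j}\le\Lambda\mu^j,\qquad 1<\tau_{n_j}L\le\Lambda\mu^j.$$

In particular $j<\lambda/c$. By Lemma 2.1,

$$\sup_nR_n\le R_0\,\Lambda\prod_{0\le j<\lambda/c}5e^{\lambda-cj}\le KR_0,$$

where we used $\sum_{0\le j<\lambda/c}(\lambda-cj)\le\lambda+\lambda^2/(2c)$.

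A step with $\rho_n>\sqrt\mu$ requires $\tau_nL>\sqrt\mu$ and gives $\tau_{n+1}<\sqrt\mu\,\tau_n$. So there are at most $J$ such steps, and each increases $R_n^2$ by at most $K^2R_0^2$. By (5), every other step with $n<N_\epsilon$ decreases $R_n^2$ by at least $\sigma(1-\mu)\epsilon^2$. The bound on $N_\epsilon$ follows. □

These bounds can be attained only if $\rho_n$ stays close to $1$ while $\tau_nL$ is large. The rule then shrinks the stepsize by only about the factor $\mu$, although the distance is multiplied by about $\tau_nL$. One-sided penalty functions have this effect.

Let $\varphi:\mathbb R\to\mathbb R$ be continuous, nondecreasing and zero on $(-\infty,0]$. Let $0<\delta\le(1-\mu)/4$ and $0\le\omega\le1$. On $C=H=\mathbb R^2\times\mathbb C\cong\mathbb R^4$ consider the monotone operator

$$A(x_1,x_2,y)=\big(\varphi(x_1)+\delta(x_1-x_2),\ \varphi(x_2)-\delta(x_1-x_2),\ i\omega y\big).\tag{8}$$

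Its *planar version*, obtained by fixing $y=0$, is the gradient of a convex function on $\mathbb R^2$. If $\varphi>0$ on $(0,\infty)$, the planar solution set is $\{x_1=x_2\le0\}$, at distance $\sqrt2|s|$ from $(s,-s)$.

**Lemma 3.1.** *Apply (PC) to (8). Suppose that $\tau_n\le1$ and $u_n=(s_n,-s_n,y_n)$ with $s_n\ne0$. Put*

$$q_n=\frac{\tau_n\varphi(|s_n|)}{|s_n|},\qquad p_n=q_n-2+4\tau_n\delta,\qquad \theta_n=\frac{\omega\sqrt{1+\tau_n^2\omega^2}\,|y_n|}{\sqrt2\,\delta p_n|s_n|}.$$

*If $q_n\ge4$ and $\theta_n\le1$, then $u_{n+1}=(s_{n+1},-s_{n+1},y_{n+1})$ and, for some $b_n\in[\gamma/8,\gamma]$,*

$$s_{n+1}=(1-b_np_n)s_n,\qquad |y_{n+1}|\ge\frac{b_n\omega}{\delta}|y_n|,\qquad 1<\rho_n\le1+2\delta\tau_n.\tag{9}$$

**Proof:** We drop the index. By the symmetry between $x_1$ and $x_2$, we may assume $s>0$. Note that $2\le q/2\le p\le q$. We have $Au=(\varphi(s)+2\delta s,-2\delta s,i\omega y)$. The first two coordinates of $v$ are $(1-q-2\tau\delta)s$ and $(2\tau\delta-1)s$. Both are negative, and their difference is $-ps$. Therefore

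$$Av=\big(-\delta ps,\ \delta ps,\ (i\omega+\tau\omega^2)y\big),$$

$$\|Av\|^2=2\delta^2p^2s^2(1+\theta^2),\qquad\langle Au,Av\rangle=-\frac{\delta p(p+2)s^2}{\tau}+\omega^2|y|^2.$$

Since $\eta=\langle Au,Av\rangle/\|Av\|^2$, we get $u_{n+1}=u+(b/\delta)Av$ with

$$b=-\gamma\tau\delta\eta=\frac{\gamma}{2(1+\theta^2)}\Big(\frac{p+2}{p}-\frac{2\delta\tau\theta^2}{1+\tau^2\omega^2}\Big).\tag{10}$$

The bracket lies in $[1/2,2]$, so $b\in[\gamma/8,\gamma]$. This proves the first two claims in (9).

Finally, $\rho=\|Au-Av\|/\|Au\|$. It exceeds $1$ because $\eta<0$. It is at most $1+2\delta\tau$ because $\|Av\|\le2\delta qs$ and $\|Au\|\ge qs/\tau$. □

We record two consequences. If $\tau_0=1$ and the lemma applies at steps $0,\dots,n-1$, then $\prod_j(1+2\delta\mu^j)\le e^{1/2}$ gives

$$\mu^n/2\le\tau_n\le\mu^n.\tag{11}$$

If it applies at step $n$ with $q_n\ge32/\gamma$, then $b_np_n\ge\gamma q_n/16\ge2$, and so

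$$\frac{\gamma q_n}{32}\le\frac{|s_{n+1}|}{|s_n|}\le b_np_n.\tag{12}$$

For the extragradient method, one dimension is enough.

**Lemma 3.2.** *Let $q_0,q_1,\ldots\ge4$ be a finite or infinite sequence. Let $s_{-1}=0$, $s_0>0$, $s_{n+1}=q_ns_n$ and $L_n=2(n+1)^2\mu^{-n}q_n$. There is a strictly increasing $A:\mathbb R\to\mathbb R$ with $A0=0$ such that:*

*(i) on $[-R,R]$, its Lipschitz constant is at most $\max\{L_n:s_{n-1}<R\}$;*

*(ii) with $C=\mathbb R$, $\tau_0=1$ and $u_0=s_0$, the methods (SE) and (FBF) generate $u_n=s_n$ whenever $s_n$ is defined.*

**Proof:** Put $\Delta_n=s_{n+1}-s_n$ and $v_n=s_n-(n+1)\Delta_n$, so that $v_{-1}=0$. For $n\ge0$,

$$3\le\frac{\Delta_n}{\Delta_{n-1}}\le\frac{4q_n}3,\qquad v_n\le-s_n,\qquad v_{n-1}-v_n=(n+1)(\Delta_n-\Delta_{n-1})\ge\tfrac23(n+1)\Delta_n.$$

Define

$$A0=0,\qquad As_n=(n+1)^2\mu^{-n}\Delta_n,\qquad Av_n=-(n+1)\mu^{-n}\Delta_n,$$

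and interpolate linearly. In the finite case, use slope $1$ beyond the last nodes. The slope on $[s_{n-1},s_n]$ lies in $(0,L_n]$, and the slope on $[v_n,v_{n-1}]$ lies in $(0,\frac32\mu^{-n}]$. This gives (i).

If $u_n=s_n$ and $\tau_n=\mu^n/(n+1)$, then $u_n-\tau_nAu_n=v_n$, $u_{n+1}=s_{n+1}$ and $\rho_n=(n+2)/(n+1)$. Hence $\tau_{n+1}=\mu^{n+1}/(n+2)$, and (ii) follows by induction. □

**Theorem 3.2.** *There are constants $\Lambda_0$ and $B$, depending only on $\mu$ and $\gamma$, with the following property. Whenever $\tau_0L\ge\Lambda_0$, there are monotone $L$-Lipschitz problems with $C=H$, and starting points, such that:*

*(i) in $\mathbb R^2$, the overshoot of (PC) and (TV) is at least $\exp\big(\frac{\lambda^2}{2c}-B\lambda\big)$;*

*(ii) in $\mathbb R^4$, for any prescribed $\epsilon\in(0,1]$, we have $\operatorname{dist}(u_0,\Omega)\le1$ and (PC) and (TV) need*

$$N_\epsilon\ge\epsilon^{-2}\exp\Big(\frac{\lambda^2}{c}-B\lambda\Big);$$

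*(iii) in $\mathbb R$, the overshoot of (SE) and (FBF) is at least $\exp\big(\frac{\lambda^2}{2c}-B\lambda\log\lambda\big)$.*

*In (i) and (iii), the operator is the gradient of a convex function.*

**Proof:** Let $\tau_0=1$ and let $\Lambda$ be large.

**Step 1.** We prove (i). In (8) take $\varphi(s)=\frac\Lambda2\max\{s,0\}$, so that $A$ is $\Lambda$-Lipschitz. Start from $u_0=(\frac12,-\frac12,y_0)$, and put

$$\lambda'=\log\frac{\gamma\Lambda}{128},\qquad k=\lfloor\lambda'/c\rfloor+1,\qquad S=\exp\frac{\lambda'^2}{2c}.$$

As long as $n<k$ and $\theta_0,\dots,\theta_n\le1$, induction with (11) gives $\gamma q_n/32\ge e^{\lambda'-cn}\ge1$. Thus Lemma 3.1 and (12) apply at step $n$. Since $\sum_{n<k}(\lambda'-cn)\ge\lambda'^2/(2c)$,

$$\theta_0,\dots,\theta_{k-1}\le1\quad\Longrightarrow\quad|s_k|\ge S/2.\tag{13}$$

In the planar version all $\theta_n$ vanish, and (i) follows.

**Step 2.** For (ii), we transfer the overshoot to the slowly rotating variable $y$. Take

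$$\omega=\frac{4\Lambda\epsilon}{\mu S},\qquad\delta=\min\Big\{\frac{1-\mu}4,\frac{\omega}{2\Lambda}\Big\}.$$

For large $\Lambda$ we have $\omega\le1$, uniformly in $\epsilon\le1$. If $n+1<k$ and $\theta_0,\dots,\theta_n\le1$, then (9), (12) and $p_{n+1}\le\Lambda/2$ give

$$\theta_{n+1}\ge\frac{\omega}{\sqrt2\,\delta p_{n+1}}\,\theta_n\ge2\theta_n.\tag{14}$$

Let $E_n$ be the set of real $y_0\ge0$ for which $\theta_j\le1$ for all $j<n$. By induction on $n\le k$, the set $E_n$ is closed, and $u_n$ and $\tau_n$ depend continuously on $y_0\in E_n$. So does $\theta_n$ when $n<k$. The set $E_k$ contains $0$, and $\theta_0\le1$ implies $y_0\le1/2$. Choose $y_0=\max E_k$. Then $\|u_0\|\le1$, and $0\in\Omega$.

By continuity and maximality, $\theta_n=1$ for some $n<k$. By (14), this $n$ is $k-1$. Now (9), (12) and (13) yield

$$|y_k|\ge\frac{b_{k-1}\omega}{\delta}|y_{k-1}|\ge b_{k-1}p_{k-1}|s_{k-1}|\ge|s_k|\ge S/2.$$

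**Step 3.** We count the iterations. For $n<k$ we have $\|r_n\|\ge q_n|s_n|>1\ge\epsilon$ and $Av_n\neq0$. For every $n$ there is a real $h_n$ with

$$y_{n+1}=\big(1-h_n(i+\tau_n\omega)\big)y_n.$$

The distance from $1$ to the line $\mathbb R(i+\tau_n\omega)$ is $(1+\tau_n^2\omega^2)^{-1/2}\ge e^{-\omega^2/2}$. Hence $|y_n|>S/4$ for $k\le n\le k+\omega^{-2}$. For these $n$ we have $Av_n\ne0$ and, by (3),

$$\|r_n\|\ge\tau_n\omega|y_n|>\frac{\mu\omega S}{4\Lambda}=\epsilon.$$

Thus $N_\epsilon\ge\omega^{-2}=\mu^2S^2/(16\Lambda^2\epsilon^2)$, which gives (ii).

**Step 4.** For (iii), put $\lambda''=\lambda-\log\big(8(1+\lambda/c)^2\big)$. Apply Lemma 3.2 with $q_n=4e^{\lambda''-cn}$ for $0\le n\le\lambda''/c$. Then $L_n=8(n+1)^2e^{\lambda''}\le\Lambda$, and the overshoot is at least $\prod_nq_n\ge\exp(\lambda''^2/(2c))$. □

**Remark 3.1.** *Theorems 3.1 and 3.2 match in the leading term of the exponent. In particular, the complexity of (PC) and (TV) is not bounded by any polynomial in $\tau_0L$ and $1/\epsilon$, even for monotone equations in $\mathbb R^4$.*

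## 4 Convergence Analysis beyond Lipschitz Continuity

If the Lipschitz constant grows with the radius, an overshoot may carry the iterate to a region where the reduced stepsize is again too large. The next theorem determines when this can continue forever.

**Theorem 4.1.** *Let $\tau_0>0$.*

*(i) Let $A$ be pseudomonotone, sequentially weakly continuous on $C$, and of growth $a<\sqrt{8c}$. Then (PC), (SE) and (FBF) converge weakly to a point of $\Omega$, for every $C$ and every $u_0$.*

*(ii) For each of the four methods there is a problem with $C=H$ and $\dim H\le2$ on which $\|u_n\|\to\infty$ for some $u_0$. Its operator has growth $a=\sqrt{8c}$ and is the gradient of a convex function that attains its minimum.*

**Proof:** (i) Enlarging $a$, we may assume that $\nu:=a^2/(4c)\in[1,2)$. Fix $x^*\in\Omega$ and put $\xi_n=\log\max\{R_n,1\}$. There is $M'>0$, independent of $n$, such that $L_n=M'\exp(a\sqrt{\xi_n})$ is a Lipschitz constant of $A$ on $\{\|x-x^*\|\le2R_n\}$. Set $t_n=-\log(5M'\tau_n)$, which is nondecreasing in $n$.

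Call step $n$ *bad* if $\rho_n>1$. At any other step, $\xi_{n+1}\le\xi_n$ by (5). If $\tau_nL_n\le1$, then $\|v_n-x^*\|\le2R_n$ by (4), and so $\rho_n\le1$. Hence $\tau_nL_n>1$ at a bad step. Together with (2) and (6), this gives

$$t_n\le a\sqrt{\xi_n},\qquad t_{n+1}=t_n+c+\log\rho_n,\qquad\xi_{n+1}\le\xi_n+a\sqrt{\xi_n}-t_n+\log\rho_n.\tag{15}$$

Suppose that infinitely many steps are bad. Then $t_n\to\infty$. Consider a bad step with $t_n\ge4c$. The first relation in (15) gives $\nu\xi_n/t_n\ge t_n/(4c)\ge1$. The arithmetic-geometric mean inequality gives

$$a\sqrt{\xi_n}-t_n\le\frac{a^2\xi_n}{4t_n}=c\,\frac{\nu\xi_n}{t_n}.$$

Using these two facts in (15), and then Bernoulli's inequality, we obtain

$$\xi_{n+1}\le\xi_n\Big(1+\nu\,\frac{t_{n+1}-t_n}{t_n}\Big)\le\xi_n\Big(\frac{t_{n+1}}{t_n}\Big)^{\nu}.$$

Thus $\xi_n/t_n^\nu$ is eventually nonincreasing. Along the bad steps, however, $\xi_n/t_n^\nu\ge t_n^{2-\nu}/a^2\to\infty$, a contradiction.

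So only finitely many steps are bad. Then $\{u_n\}$ is bounded by (5), and Lemma 2.2 applies.

(ii) Let $\tau_0=1$ and $a=\sqrt{8c}$, so that $a\sqrt{c/2}=2c$.

For (PC) and (TV), take the planar version of (8) with

$$\varphi(s)=s\exp\big(a\sqrt{\log(e+s)}\big),\qquad s\ge0.$$

Since $0\le\varphi'(s)\le(1+a/2)\exp(a\sqrt{\log(e+s)})$, the operator has growth $a$. Choose $m$ with $cm\ge c/2+\log(64/\gamma)$, and any $s_0$ with $\log|s_0|\ge cm^2/2$. Suppose that $\log|s_j|\ge c(j+m)^2/2$ for $j\le n$ and that Lemma 3.1 applies at all earlier steps. By (11),

$$\frac{\gamma q_n}{32}\ge\frac\gamma{64}\,e^{-cn+2c(n+m)}\ge e^{c(n+m+1/2)}\ge1.$$

So the lemma applies at step $n$, and (12) gives $\log|s_{n+1}|\ge c(n+m+1)^2/2$. By induction, $|s_n|\to\infty$.

For (SE) and (FBF), use Lemma 3.2 with $\log s_n=\frac c2(j+\sqrt j)^2$. Here $j=n+m$, and $m\ge1$ is so large that all $q_n\ge4$. Then $\log q_n=cj+\frac32c\sqrt j+O(1)$. For $n\ge1$ we therefore have

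$$\log L_n\le2cj+\tfrac32c\sqrt j+2\log j+O(1),\qquad a\sqrt{\log s_{n-1}}=2cj+2c\sqrt j+O(1).$$

Hence $L_n\le M\exp(a\sqrt{\log s_{n-1}})$ for some $M$. The operator has growth $a$, and $u_n=s_n\to\infty$. □

## 5 Analysis of the Combined Method under Constraints

The estimate (6) was not claimed for (TV). To see why, write the update as

$$u_{n+1}=P_{T_n}(u_n-\gamma\eta_nd_n+\gamma\eta_nw_n).$$

We always have $\|\eta_nd_n\|\le\|r_n\|$, but $\eta_n$ itself can be arbitrarily large in modulus when $d_n$ is small. For $\eta_n>0$, the term $\gamma\eta_nw_n$ points out of $T_n$ and is controlled by the projection. For $\eta_n<0$, it points into $T_n$, and nothing controls it.

**Lemma 5.1.** *Let $\|e\|=1$, $0\in C\subset\{x:\langle e,x\rangle\ge0\}$ and $A0=e$. Suppose that $u_n=se$ and $\tau_n(Au_n-e)=(1+\kappa)u_n$ with $s,\kappa>0$. Then (TV) gives*

$$v_n=0,\qquad u_{n+1}=\Big(s+\frac{\gamma\tau_n}{\kappa}\Big)e,\qquad\tau_{n+1}=\frac{\mu\tau_n}{1+\kappa}.$$

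**Proof:** We have $u_n-\tau_nAu_n=-(\kappa s+\tau_n)e$. Hence $v_n=0$ and $T_n=\{x:\langle e,x\rangle\ge0\}$. It follows that $\rho_n=1+\kappa$, $d_n=-\kappa r_n$ and $\eta_n=-1/\kappa$. The point $u_n-\gamma\tau_n\eta_ne$ already lies in $T_n$. □

**Theorem 5.1.** *Let $C\ne H$ and $\tau_0>0$. There are $x^*\in C$ and a unit vector $e$ such that (TV), started from $u_0=x^*+se$, behaves as follows.*

*(i) For every $L>1/\tau_0$ there is an $L$-Lipschitz operator for which*

$$\|u_1-x^*\|\ge\frac{\gamma}{(\tau_0L-1)\,\|u_0-x^*\|}\qquad\forall s>0.$$

*(ii) Let $\ell:[0,\infty)\to(1/\tau_0,\infty)$ be nondecreasing and unbounded. There is an operator, $\ell(R)$-Lipschitz on $\{\|x-x^*\|\le R\}$ for every $R$, for which $\|u_n\|\to\infty$ for all $s\in(0,1]$.*

*Both operators are sequentially weakly continuous gradients of strongly convex functions, and $\Omega=\{x^*\}$.*

**Proof:** Take $z\notin C$, $x^*=P_Cz$ and $e=(x^*-z)/\|x^*-z\|$. We may assume $x^*=0$ and $\tau_0=1$. Then $C\subset\{\langle e,\cdot\rangle\ge0\}$. Let $g:\mathbb R\to\mathbb R$ be locally Lipschitz with $g(0)=0$ and $g'\ge1$ almost everywhere, and set

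$$Ax=e+x+\big(g(\langle x,e\rangle)-\langle x,e\rangle\big)e.$$

This operator has the properties listed in the last sentence of the theorem. Its Lipschitz constant on $\{\|x\|\le R\}$ is at most that of $g$ on $[-R,R]$.

(i) Let $g(s)=s$ for $s\le0$ and $g(s)=s+(L-1)s^2/(1+s)$ for $s>0$. Then $1\le g'\le L$. Lemma 5.1 applies at $n=0$ with $\kappa=(L-1)s/(1+s)\le(L-1)s$, which proves the claim.

(ii) Starting from $z_0=0$, define recursively

$$m_n=\frac{1+\kappa_n}{\tau_n},\qquad\tau_{n+1}=\frac{\mu\tau_n}{1+\kappa_n},\qquad z_{n+1}=z_n+\frac{\gamma\tau_n}{\kappa_n}.$$

Here $\kappa_n\in(0,1]$ is chosen so small that

$$1+\kappa_0\le\ell(0),\qquad z_{n+1}\ge2(z_n+1),\qquad\ell(z_{n+1}/2)\ge4(2/\mu)^{n+1}.$$

The sequence $m_n$ increases, and $1<m_n\le2(2/\mu)^n$.

Put $g(s)=m_0s$ for $s\le0$ and $g(s)=m_ns$ on $[z_n,z_{n+1}/2]$. Let $g$ be affine on each $[z_{n+1}/2,z_{n+1}]$, where its slope is $2m_{n+1}-m_n$. Then $g'=m_0\le\ell(0)$ on $(-\infty,z_1/2)$. On $[z_{n+1}/2,z_{n+2}/2]$ we have $1\le g'\le2m_{n+1}\le\ell(z_{n+1}/2)$ almost everywhere. So $A$ has the required Lipschitz constants.

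For $s\in(0,1]$ we have $z_n+s\in[z_n,z_{n+1}/2]$. By Lemma 5.1 and induction, (TV) uses the stepsizes $\tau_n$ and generates $u_n=(z_n+s)e$. □

**Remark 5.1.** *1. If $\tau_0L\le1$, then $R_n$ is nonincreasing by (3) and (5). The threshold in part (i) is therefore exact.*

*2. According to [12, Remark 3.2(2)], for bounded $C$ it suffices that $A$ be Lipschitz on $D=\{x:\operatorname{dist}(x,C)\le\operatorname{diam}C\}$. Part (ii) disproves this. For $C=[0,1]\subset\mathbb R$, it gives divergence from every feasible point except the solution. The iterates do remain in $D$ if $u_0\in C$ and $A$ is $(1/\tau_0)$-Lipschitz on $D$, again by (5).*

The repair is in the spirit of the separating half-spaces of Solodov and Svaiter [10]. It needs no additional projection or operator evaluation.

**Algorithm 5.1.**

**Initialization:** *Choose $\tau_0>0$, $\mu\in(0,1)$, $\gamma\in(0,2)$ and $u_0\in H$.*

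**Step 1.** *Compute $v_n$ by (2). Stop if $u_n=v_n$ or $Av_n=0$.*

**Step 2.** *Compute $u_{n+1}=P_{T_n}\big(u_n-\gamma\tau_n\max\{\eta_n,0\}Av_n\big)$.*

**Step 3.** *Compute $\tau_{n+1}$ by (2), increase $n$ and return to Step 1.*

**Theorem 5.2.** *Let $A$ be pseudomonotone and $x^*\in\Omega$. Algorithm 5.1 satisfies $R_{n+1}\le R_n$ for all $n\ge0$. Moreover:*

*(i) if $A$ is $L$-Lipschitz on $H$, then*

$$N_\epsilon\le2+\frac{2\max\{\log(\tau_0L),0\}}{c}+\frac{R_0^2}{\sigma(1-\mu)\epsilon^2};$$

*(ii) if $A$ is Lipschitz on bounded sets and sequentially weakly continuous on $C$, then $\{u_n\}$ converges weakly to a point of $\Omega$.*

**Proof:** The first claim is (7) with $h=\gamma\max\{\eta_n,0\}$. When $\rho_n\le1$, the step coincides with (TV), so (5) holds. Part (i) follows from the count in the proof of Theorem 3.1, since no step now increases $R_n$. Part (ii) follows from Lemma 2.2. □

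## 6 Illustrations

**Example 6.1.** Take $\tau_0=1$, $\mu=0.9$ and $\gamma=1$, as in the first experiment of [12]. Apply (TV) to the unconstrained minimization of

$$f(x)=50\max\{x_1,0\}^2+50\max\{x_2,0\}^2+\tfrac\delta2(x_1-x_2)^2,$$

starting from $(1,-1)$. By (9) and (10), $s_{n+1}=(1-50\tau_n-2\delta\tau_n)s_n$ as long as $100\tau_n\ge4$. For $n\le30$ we also have $\tau_n\to0.9^n$ as $\delta\to0$. The factor by which the distance to $\Omega$ grows in 31 iterations therefore tends to

$$\prod_{n=0}^{30}\big(50\cdot0.9^n-1\big)>10^{28}.$$

The Lipschitz constant of $\nabla f$ is only about $100$.

**Example 6.2.** Consider the quadratic fractional program

$$\min_{x\ge0}\ f(x)=\frac{2x^2+2x+1}{x+1}.$$

The objective has the form tested in [12], although the feasible set is now a half-line. Let $Ax=f'(x)=2-(1+x)^{-2}$ for $x\ge0$, and $Ax=1$ for $x<0$. This operator is monotone and $2$-Lipschitz, so (TV) converges from every starting point by [12, Theorem 3.1].

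Let $\tau_0>1/2$, and put

$$\kappa(s)=\tau_0\frac{As-1}{s}-1=\tau_0\frac{2+s}{(1+s)^2}-1.$$

This function is decreasing and has a zero $s^\circ>0$. On $(0,s^\circ)$ it satisfies $0<\kappa(s)\le3\tau_0(s^\circ-s)$. For $u_0=s\in(s^\circ/2,s^\circ)$, Lemma 5.1 gives $r_0=s$ and

$$u_1\ge\frac{\gamma}{3(s^\circ-s)}.$$

As long as $u_n\ge2\tau_0$, the constraint is inactive and $u_{n+1}=u_n-\gamma r_n$, where $\mu/2\le r_n\le2\tau_0$ by (3). Hence, for $\epsilon<\frac12\min\{\mu,s^\circ\}$,

$$N_\epsilon\ge\frac1{6\tau_0(s^\circ-s)}-\frac1\gamma.$$

The right-hand side is not integrable near $s^\circ$. For $\tau_0=1$ we have $s^\circ=(\sqrt5-1)/2$. If $u_0$ is drawn uniformly from $[0,1]$, the expected number of iterations of (TV) is therefore infinite. For (PC), (SE), (FBF) and Algorithm 5.1, the number of iterations is bounded uniformly on $[0,1]$, by Theorems 3.1 and 5.2.

## 7 Conclusions

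For pseudomonotone VIs, rule (2) has a quasi-polynomial worst-case cost in $\tau_0L$ when used with the three classical one-projection methods. Under sequential weak continuity, it tolerates growth $a$ of the Lipschitz constant exactly when $a<\sqrt{8\log(1/\mu)}$. Combining the projection contraction step with the half-space projection loses both guarantees as soon as a constraint is present. Truncating $\eta_n$ at zero makes the combined method Fejér monotone from the first iteration.

For (SE) and (FBF) we proved sharpness of the overshoot and of the growth threshold, but not of the iteration bound. The Mann type variant in [12] was not analysed.
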